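\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Speed--Accuracy Limits of Group-PGD in Sparse-View CT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-PGD transforms each gradient step by a random element of a symmetric subset of a group. Tang and Xu, who proposed it, left its speed--accuracy trade-off open and suggested shrinking the subset in stages. We determine the trade-off for parallel-beam CT with $p$ noiseless views and a rotation group of order $n=pq$, where $\sqrt p\le q\le p^2$. The method is unconstrained, starts at zero and follows a schedule fixed in advance. The images are smooth in the angle and have the full resolution of the group. After $K\ge Cn\log p$ iterations, the best worst-case error has order $p^{-1}$ for an interval of rotations, $p^{-1}(q/K)^{1/3}+p^{-3/2}\sqrt{\log p}$ for an arbitrary symmetric subset, and $p^{-1}(q/K)^{1/2}+p^{-2}$ for arbitrary symmetric sampling distributions. Halving an interval in stages gains at most a logarithm. For $K\ge Cn\log^2p$, a shrinking family of other subsets attains the last rate up to logarithms.
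\end{abstract}

\section{Introduction}

Consider recovering an image $x^\dagger$ from $b=Ax^\dagger$ by minimizing $f(x)=\frac12\|Ax-b\|^2$, and let a cyclic group $G$ act on images by orthogonal maps $T_g$. Without constraints, the method of \citet{tx} is
\begin{equation}
x_k=x_{k-1}-\eta_k\,T_{g_k}^{-1}\nabla f(T_{g_k}x_{k-1}),\qquad g_k\sim P_k. \tag{Group-PGD}
\end{equation}
Their theorem takes $P_k$ uniform on a \emph{symmetric subset} $G_\star$, meaning one that contains the identity and is closed under inverses. Building on \citet{ors}, they show linear convergence up to an error floor. Enlarging $G_\star$ can improve the rate, but it can also raise the floor. In their CT experiments the first choice of $G_\star$ is an interval of small rotations, which we call a \emph{window}. They recommend starting from a large subset and shrinking it, and they leave the resulting trade-off as an open problem.

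We solve this problem for the Radon transform on the disc with $p$ equispaced views and $|G|=n=pq$. Section 2 gives the full assumptions. The main ones are exact data, a zero start, non-adaptive schedules, $\sqrt p\le q\le p^2$, and images that are smooth in the angle and have degree below $n/2$. For $K\ge Cn\log p$ iterations we prove the following upper and lower bounds, which match up to constants.
\begin{center}
\begin{tabular}{ll}
\hline
Sampling rule & Best worst-case error\\ \hline
Uniform on one window & $p^{-1}$\\
Uniform on one symmetric subset & $p^{-1}(q/K)^{1/3}+p^{-3/2}\sqrt{\log p}$\\
Any sequence of symmetric distributions & $p^{-1}(q/K)^{1/2}+p^{-2}$\\ \hline
\end{tabular}
\end{center}
The middle row has an arithmetic origin. Group-PGD fills a missing view with an average of measured views. Under uniform sampling, the centre of that average is a fraction whose denominator is the number of views used. Large denominators place the centre accurately, but they increase both the second-order bias and the variance. The subsets that attain the bound are built from Farey fractions.

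We also settle, up to logarithms, what shrinking can achieve in this setting. Halving a window repeatedly leaves an error of at least order $1/(p\log p)$, and no fixed number of stages reaches $p^{-2}$. However, $O(\log^3p)$ suitably chosen nested subsets attain the last row up to logarithms once $K\ge Cn\log^2p$.

Several ingredients are classical. The decomposition of the Radon transform is due to \citet{marr} and \citet{ls}. The $p^{-2}$ barrier is an instance of the saturation of positive operators \citep{kor}. Error floors and decreasing steps for stochastic solvers are studied by \citet{needell}, \citet{mb} and \citet{ge}, and our Lemma~\ref{fluct} is of that standard type. \citet{kz} study the distance to the nearest Farey fraction. Our weights use fractional powers of analytic functions, in the spirit of \citet{hs}. Our nested subsets use sigma--delta quantization \citep{dd} with the quadratically spaced filters introduced by \citet{gun}. More recently, \citet{tw} and \citet{twj} bounded the number of random group elements needed to approximate averaging over the whole group. That is a different target from ours, since averaging over the whole group erases a non-invariant image. We know of no earlier lower bound for Group-PGD.

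\section{Reading between the views: Group-PGD as an interpolation scheme}

Throughout, $p$ is a sufficiently large multiple of $4$, $q$ is odd, $\sqrt p\le q\le p^2$, and $n=pq$. The constant $C$ and the constants in $\lesssim$ and $\asymp$ are absolute. All norms use the uniform probability measure, and $\|\cdot\|=\|\cdot\|_2$.

Images are real functions on the unit disc, and $\theta$ is the polar angle. Let $\mathcal R_t$ replace an image by its averages along the chords perpendicular to the direction $2\pi t/p$. This is an orthogonal projection. The forward operator is
\[
Ax=p^{-1/2}(\mathcal R_1x,\dots,\mathcal R_px),\qquad L=\|A^TA\|=1 .
\]
It is the parallel-beam Radon transform with the usual chord-length weighting of the data.

We measure rotations in units of the view spacing. Thus $G=\frac1q\Z/p\Z$, represented in $(-p/2,p/2]$, and $T_g$ substitutes $\theta+2\pi g/p$ for $\theta$. We write $g\equiv t$ when $g-t\in\Z$. The $q$ classes of this relation form the set $\cU$, represented in $(-\frac12,\frac12)$. Functions on $\cU$ are also read as functions on $G$. A window is a set $\{g:|g|\le R\}$.

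A \emph{schedule} consists of steps $\eta_k\in[0,2/L]$ and distributions with $P_k(g)=P_k(-g)$, for $1\le k\le K$, all fixed in advance. The $g_k$ are independent and $x_0=0$. The error of a schedule is
\[
\cE=\sup_{x^\dagger\in\cW}\big(\E\|x_K-x^\dagger\|^2\big)^{1/2},\qquad
\cW=\{\text{polynomials $x$ of degree}<n/2:\ \|x\|\le1,\ \|\partial_\theta^3x\|\le1\}.
\]
These images change little under small rotations, which is the situation Group-PGD is designed for. The degree bound is the largest for which the full scan at all $n$ angles is injective. We use the following known facts.

\begin{lemma}[\citealp{marr,ls}]\label{radon}
Let $V_m$ be the space of polynomials of degree at most $m$ that are orthogonal to all polynomials of degree below $m$. Let $\phi_{m,t}(y)=U_m(y_1\cos\frac{2\pi t}p+y_2\sin\frac{2\pi t}p)$, where $U_m$ is the Chebyshev polynomial of the second kind. Then $\phi_{m,t}$ is a unit vector of $V_m$, and $\mathcal R_tx=\sum_m\langle x,\phi_{m,t}\rangle\phi_{m,t}$. The \emph{profile}
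\[
\xi_m(t)=\sqrt{m+1}\,\langle x,\phi_{m,t}\rangle
\]
defines an isometry from $V_m$ onto the real functions in the span of $e^{2\pi i\ell t/p}$, $\ell=-m,-m+2,\dots,m$. The profile of $T_gx$ is $\xi_m(\cdot+g)$.
\end{lemma}

Consequently $\|AT_gx-b\|^2=\sum_m\frac1{p(m+1)}\sum_{j=1}^p(\xi_m(j+g)-\xi_m^\dagger(j))^2$, and Group-PGD acts separately on each $V_m$. Fix $m<n/2$. Restricting profiles to the grid $G$ preserves norms. Let $\Pi$ project functions on $G$ onto the frequencies $|\ell|\le m$, let $1_g$ be the indicator of $\{t\equiv g\}$, and put
\[
d_g=\xi_m^\dagger(\cdot-g)-\xi_m^\dagger,\qquad
F_g(z)=\frac q{m+1}\|1_g(z-d_g)\|^2,\qquad
\nabla_g(z)=\frac q{m+1}\Pi[1_g(z-d_g)] .
\]
Multiplication by $1_g$ preserves the parity of frequencies, because $p$ is even. Hence the profile $z_k$ of $x_k-x^\dagger$ obeys
\begin{equation}\label{rec}
z_k=z_{k-1}-\eta_k\nabla_{g_k}(z_{k-1}),\qquad z_0=-\xi_m^\dagger .
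\end{equation}
In the Fourier basis, $q1_g$ has one block for each residue modulo $p$. Each block has rank one and entries of modulus one. Therefore $H_g=\frac q{m+1}\Pi1_g\Pi$ satisfies
\begin{equation}\label{beta}
\|H_g\|\le\beta:=\frac{1+\lfloor2m/p\rfloor}{m+1}\le\min\Big\{1,\ \frac q{m+1},\ \frac3{\min(m+1,p)}\Big\},\qquad
\|\nabla_g(z)\|^2\le\beta F_g(z).
\end{equation}

\section{Main results}

\begin{theorem}[All schedules]\label{all}
In the setting of Section 2, let $K\ge Cn\log p$. The infimum of $\cE$ over all schedules satisfies
\[
\inf\cE\asymp\frac1p\Big(\frac qK\Big)^{1/2}+\frac1{p^2}.
\]
This order is attained with the fixed triangular distribution $P(g)=(1-|g|)_+/q$.
\end{theorem}

\begin{theorem}[One symmetric subset]\label{one}
In the setting of Section 2, let $K\ge Cn\log p$, and let all $P_k$ be uniform on one symmetric subset $G_\star$. The infimum over $G_\star$ and the steps satisfies
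\[
\inf\cE\asymp\frac1p\Big(\frac qK\Big)^{1/3}+\frac{\sqrt{\log p}}{p^{3/2}}.
\]
If $G_\star$ must be a window, then $\inf\cE\asymp1/p$.
\end{theorem}

A \emph{stage} is a run of consecutive iterations that sample uniformly from one symmetric subset.

\begin{theorem}[Multistage schemes]\label{multi}
In the setting of Section 2, the following hold.
\begin{enumerate}
\item[(a)] If each $P_k$ is uniform on one of $J\le q/20$ windows, used in any order, then $\cE\gtrsim1/(pJ)$.
\item[(b)] For fixed $J$ and $p\ge p_0(J)$, every schedule with at most $J$ stages has $\cE\gtrsim p^{-2+\epsilon_J}$, where $\epsilon_J=(20J)^{-J-1}$.
\item[(c)] If $K\ge Cn\log^2p$, there is a schedule with $O(\log^3p)$ stages, each subset contained in the preceding one, such that
$\cE\lesssim(\log p)^8\big(p^{-1}(q/K)^{1/2}+p^{-2}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
These bounds do not follow from the theorem of \citet{tx}. Its floor is at least $\varepsilon_{G_\star}/\mu_{G_\star}$. Here $\varepsilon_{G_\star}=\max_{g\in G_\star}\|T_g^TA^TA(x^\dagger-T_gx^\dagger)\|$ and, as in their proof, $\mu_{G_\star}$ is the least eigenvalue of $\E\,T_g^TA^TAT_g$, taken on the polynomials of degree below $n/2$. The case $m=n/2-1$ of \eqref{rec} shows that $\mu_{G_\star}\le2/n$, and that $\mu_{G_\star}>0$ forces $G_\star$ to meet every class. For a unit vector $x^\dagger\in V_1$ we then have $\varepsilon_{G_\star}\ge1/(2p)$. So that floor is at least $q/4$, which exceeds the norm of the image.
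\end{remark}

\begin{remark}
Symmetry does help on $\cW$: plain gradient descent has $\cE\gtrsim1$, by \eqref{bias} below. However, the barrier $p^{-2}$ comes from the algorithm and not from the data. Trigonometric interpolation of each profile from its $p$ measured values has error $O(p^{-3})$ on $\cW$.
\end{remark}

\subsection{The proof of Theorem \ref{all}}

\paragraph{A scalar recursion.}
Take $m=n/2-1$, which is odd. Then $\Pi$ fixes every function on $G$ with odd frequencies, so \eqref{rec} acts separately at each grid point. The two images with profiles $\sqrt2\cos(2\pi t/p)$ and $\sqrt2\sin(2\pi t/p)$ lie in $\cW$. Combine them into the complex profile $e^{2\pi it/p}$. For $u\in\cU$ and $t\equiv u$, the quantity $y_k=z_k(t)e^{-2\pi it/p}$ obeys
\begin{equation}\label{scalar}
y_k=(1-\chi_k)y_{k-1}+\chi_k\zeta_{g_k},\qquad y_0=-1,\qquad
\chi_k=\tfrac{2\eta_k}p\mathbf 1[g_k\equiv u],\qquad \zeta_g=e^{-2\pi ig/p}-1 .
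\end{equation}
With $\cE_u^2=\E|y_K|^2$, we therefore have $\cE^2\ge\frac1q\sum_u\cE_u^2$.

Let $\rho_k=P_k(g\equiv u)$ and $N_u=\sum_k\rho_k$. Since $\sum_uN_u=K$, fewer than $q/4$ classes have $N_u>4K/q$. Write $\E_k$ for expectation under $P_k$ conditioned on $g\equiv u$, omitting terms with $\rho_k=0$. Put $\bar y_k=\E y_k$ and
\[
\alpha_k=\E\chi_k,\qquad\Omega_k=\prod_{j=k+1}^K(1-\alpha_j),\qquad\omega_0=\Omega_0,\qquad\omega_k=\alpha_k\Omega_k=\Omega_k-\Omega_{k-1}.
\]
The weights $\omega_0,\dots,\omega_K$ are nonnegative and sum to one. Sums over $k$ below start at $k=1$.

\begin{lemma}
For every schedule and every class $u$,
\begin{equation}\label{bias}
\cE_u\ge|\bar y_K|\gtrsim\cB_u:=\omega_0+\frac1p\Big|\sum_k\omega_k\E_kg\Big|+\frac1{p^2}\sum_k\omega_k\E_kg^2 .
\end{equation}
If $u\ne0$ and $N_u>0$, then also
\begin{equation}\label{var}
\cE_u^2\ge\frac{\Lambda^2}{2N_u},\qquad\Lambda:=\sum_k\omega_k\E_k|\zeta_g-\bar y_{k-1}| .
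\end{equation}
\end{lemma}

\begin{proof}
We have $\bar y_K=-\omega_0+\sum_k\omega_k\E_k\zeta_g$. For $|g|\le p/2$,
\[
-\operatorname{Re}\zeta_g\ge8g^2/p^2,\qquad|\operatorname{Im}\zeta_g+2\pi g/p|\le2\pi^2g^2/p^2 .
\]
So the real part of $\bar y_K$ controls the first and third terms of $\cB_u$, and the imaginary part then controls the second.

If $u\ne0$, the classes $u$ and $-u$ are distinct and equally likely, so $\rho_k\le\frac12$. By independence and Cauchy--Schwarz,
\begin{align*}
\Var y_k&=\E(1-\chi_k)^2\Var y_{k-1}+\Var\big(\chi_k(\zeta_{g_k}-\bar y_{k-1})\big)\\
&\ge(1-\alpha_k)^2\Var y_{k-1}+\frac{\alpha_k^2}{2\rho_k}\big(\E_k|\zeta_g-\bar y_{k-1}|\big)^2 .
\end{align*}
Thus $\Var y_K\ge\sum_k(\omega_k\E_k|\zeta_g-\bar y_{k-1}|)^2/(2\rho_k)\ge\Lambda^2/(2N_u)$.
\end{proof}

\paragraph{The lower bound.}
A constant fraction of the classes satisfy $|u|\ge\frac14$ and $N_u\le4K/q$. Fix one of them. Every $g\equiv u$ has $|g|\ge\frac14$, so $\cB_u\ge1/(16p^2)$ and $|\zeta_g|\ge1/p$.

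If $\omega_0\ge\frac12$, then $\cE_u\gtrsim1$. Otherwise let $k_0\ge1$ be the first index with $\Omega_{k_0}\ge\frac12$, so that $\sum_{k\ge k_0}\omega_k>\frac12$. For $k\ge k_0$,
\[
|\bar y_k-\bar y_{k-1}|\le\alpha_k\E_k|\zeta_g-\bar y_{k-1}|\le2\omega_k\E_k|\zeta_g-\bar y_{k-1}| ,
\]
and hence $|\bar y_{k-1}|\le|\bar y_K|+2\Lambda$. It follows that $\Lambda\ge\frac12(1/p-|\bar y_K|-2\Lambda)$, that is, $4\Lambda+|\bar y_K|\ge1/p$. Now \eqref{bias} and \eqref{var} give $\cE_u\gtrsim p^{-1}(q/K)^{1/2}+p^{-2}$. This proves the lower bound.

\paragraph{The upper bound.}
Here we must treat every $m<n/2$. By the Sobolev inequality on the circle, each $x^\dagger\in\cW$ satisfies $\sum_m\max_{j\le2}\|\partial_\theta^j\xi_m^\dagger\|_\infty^2\lesssim1$, where $\theta=2\pi t/p$. By linearity it suffices to bound the error in one $V_m$, uniformly in $m$, when these three sup norms are at most one. We assume this in all upper bounds.

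For a distribution $P$ that charges every class, define
\[
w(t)=qP(g\equiv t),\qquad M_j(t)=\E[g^j\mid g\equiv t],\qquad\bar d(t)=\E[d_g(t)\mid g\equiv t].
\]
Then $\E\nabla_g(z)=\frac1{m+1}\Pi[w(z-\bar d)]$, and Taylor's formula gives, pointwise,
\begin{equation}\label{taylor}
|d_g|\le\frac{2\pi|g|}p,\qquad\bar d=-\frac{2\pi}pM_1\,\partial_\theta\xi_m^\dagger+O\Big(\frac{M_2}{p^2}\Big).
\end{equation}

\begin{lemma}\label{fluct}
Suppose that $\frac12\ge\eta_1\ge\dots\ge\eta_K>0$ and that every $P_k$ has $w\ge w_0>0$. Put $\mu=w_0/(m+1)$. Let $\bar z_k$ be a deterministic sequence in the range of $\Pi$ with
\[
\bar z_k=\bar z_{k-1}-\eta_k\E\nabla_{g_k}(\bar z_{k-1}),\qquad\E F_{g_k}(\bar z_{k-1})\le\sigma^2/(m+1).
\]
Let $k_*\le K$ be the largest index such that $1/\eta_k-1/\eta_{k-1}\le\mu/2$ for all $2\le k\le k_*$. Then
\[
\E\|z_K-\bar z_K\|^2\le e^{-\mu\sum_k\eta_k}\|z_0-\bar z_0\|^2+4\beta\sigma^2\eta_{k_*}/w_0 .
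\]
\end{lemma}

\begin{proof}
The difference $v_k=z_k-\bar z_k$ equals $(I-\eta_kH_{g_k})v_{k-1}$ minus $\eta_k$ times a centred vector. By \eqref{beta}, that vector has mean square at most $\beta\sigma^2/(m+1)$. Also $H_g^2\preceq H_g$, and $\E H_g\succeq\mu I$ on the range of $\Pi$. Expanding the square gives
\[
\E\|v_k\|^2\le(1-\mu\eta_k)\E\|v_{k-1}\|^2+\mu\eta_k^2S,\qquad S=2\beta\sigma^2/w_0 .
\]
It remains to bound the sequence $X_k=(1-\mu\eta_k)X_{k-1}+\mu\eta_k^2S$ with $X_0=0$. For $2\le k\le k_*$ we have $(1-\mu\eta_k/2)\eta_{k-1}\le\eta_k$. Since $1-\mu\eta_k\le(1-\mu\eta_k/2)^2$, induction gives $X_k\le2\eta_kS$ for $k\le k_*$. After that, $X_k\le\max(X_{k-1},\eta_kS)\le2\eta_{k_*}S$.
\end{proof}

\begin{lemma}\label{upper}
Let $P$ be symmetric and let $w_0>0$ be an absolute constant. Suppose that $w\ge w_0$, and that $\|\Pi(wv)\|\ge w_0\|wv\|$ for every $m<n/2$ and every $v$ in the range of $\Pi$. If $K\ge Cn\log p$, there are steps for which sampling from $P$ gives
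\[
\cE\lesssim\frac{\|M_1\|}p+\frac{1+\|M_2\|}{p^2}+\frac1p\Big(\frac{q\,\E g^2}K\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $z^*$ minimize $\E F_g$ on the range of $\Pi$, so that $\Pi[w(z^*-\bar d)]=0$. Choose $v$ in that range with $\Pi(wv)=z^*$. Then
\[
\|z^*\|^2=\langle z^*,wv\rangle=\langle\bar d,wv\rangle\le\|\bar d\|\,\|z^*\|/w_0 .
\]
By \eqref{taylor}, $\|z^*\|\lesssim\|M_1\|/p+\|M_2\|/p^2$. We apply Lemma~\ref{fluct} with $\bar z_k=z^*$. Since $\E F_g(z^*)\le\E F_g(0)$, we may take $\sigma^2\lesssim\E g^2/p^2$.

By making up to two steps zero, assume $3\mid K$. Keep $1/\eta_k=2$ during the first third of the iterations. Add $w_0/n$ to $1/\eta_k$ at each iteration of the second third. Multiply $1/\eta_k$ by $1+q/K$ at each iteration of the last third.

The first third makes $e^{-\mu\sum\eta_k}\le p^{-4}$. Since $w_0/n\le\mu/2$, we have $k_*\ge2K/3$, so $\eta_{k_*}\lesssim pq/K$. If $k_*<K$, then $q/(K\eta_{k_*})>\mu/2$, so $\eta_{k_*}\lesssim(m+1)q/K$. If $k_*=K$, then $\eta_{k_*}\lesssim2^{-q/3}pq/K\le q/K$. In both cases \eqref{beta} gives $\beta\eta_{k_*}\lesssim q/K$, and the lemma follows.
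\end{proof}

For the triangular distribution and $u\in[0,\frac12)$, the elements $u$ and $u-1$ have probabilities $(1-u)/q$ and $u/q$. So $w=1$, $M_1=0$ and $|g|\le1$. Lemma~\ref{upper} completes the proof of Theorem~\ref{all}.\qed

\subsection{The proof of Theorem \ref{one}}

The window $\{|g|<\frac12\}$ has $w=1$, so Lemma~\ref{upper} gives $\cE\lesssim1/p$. The matching lower bound for windows is the case $J=1$ of Theorem~\ref{multi}(a), proved below. We turn to arbitrary subsets.

\paragraph{The lower bound.}
Let $G_\star$ have $c$ elements in the class $u\ne0$. If $\omega_0\ge\frac12$, which includes the case $c=0$, then $\cE_u\gtrsim1$. This exceeds every bound claimed below, so assume $\omega_0<\frac12$.

The $c$ elements differ by nonzero integers. Hence $\E_kg=u-a/c$ for an integer $a$, and $\E_kg^2\ge(c^2-1)/12$. The corresponding points $\zeta_g$ are $c$ distinct vertices of a regular $p$-gon of radius one. Their mean pairwise distance is $\gtrsim(c-1)/p$, and so is their mean distance to any fixed point. Thus \eqref{bias} and \eqref{var} give
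\begin{equation}\label{farey}
p\,\cE_u\gtrsim\Big|u-\frac ac\Big|+\frac{c^2-1}p+\frac{c-1}{\sqrt{N_u}} .
\end{equation}

We first prove the bound $p^{-3/2}\sqrt{\log p}$. For $B\le p^{1/8}$ put $\epsilon_B=(pB^2)^{-1/3}$. To each reduced fraction $a'/B$ modulo one, attach the arc $a'/B+[\epsilon_B,2\epsilon_B]$. These fractions are $p^{-1/4}$-separated, so the arcs are disjoint and avoid $0$. Since $q\epsilon_B\ge p^{1/12}$, each arc contains at least $q\epsilon_B/2$ classes.

Let $u$ lie in such an arc. Either $|u-a/c|\ge\epsilon_B$, or $a/c$ is a different fraction within $3\epsilon_B$ of $a'/B$. In the latter case $c\ge1/(3B\epsilon_B)\ge2$, so $c^2/p\ge\epsilon_B/9$. Either way, \eqref{farey} gives $p\,\cE_u\gtrsim\epsilon_B$. With Euler's function $\varphi$,
\[
\cE^2\gtrsim\frac1{p^2}\sum_{B\le p^{1/8}}\varphi(B)\epsilon_B^3=\frac1{p^3}\sum_{B\le p^{1/8}}\frac{\varphi(B)}{B^2}\gtrsim\frac{\log p}{p^3}.
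\]

This dominates $p^{-1}(q/K)^{1/3}$ when $K/q>p^{3/2}$. Otherwise put $Q_1=\frac18(K/q)^{1/6}$, so that $Q_1\ge2$ and $Q_1^2\le q/64$. There are at most $Q_1^2$ fractions modulo one with denominator at most $Q_1$. At most $q/4+Q_1^2$ classes lie within $1/(8Q_1^2)$ of one of them. Discard these classes, and those with $N_u>4K/q$. At least $q/3$ classes remain. For each of them, \eqref{farey} gives $p\,\cE_u\gtrsim Q_1^{-2}$ if $c\le Q_1$, and $p\,\cE_u\gtrsim Q_1\sqrt{q/K}$ if $c>Q_1$. Both quantities have order $(q/K)^{1/3}$.

\paragraph{The upper bound.}
Put $Q=\min\{(K/q)^{1/6},(p/\log p)^{1/4}\}$. We must reach the error $O(1/(pQ^2))$. The first step is to assign a fraction to each class.

\begin{lemma}\label{frac}
There are integer-valued functions $a$ and $D\ge1$ on $\cU$, with $a(-u)=-a(u)$ and $D(-u)=D(u)$, such that $|u-a/D|\le1$ and
\[
\|u-a/D\|_2\lesssim Q^{-2},\qquad\|D\|_3\lesssim Q,\qquad\|D\|_4^4\lesssim p\log p .
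\]
\end{lemma}

\begin{proof}
Use $0/1$ for $u=0$. By symmetry it remains to treat $u>0$. Dirichlet's approximation theorem gives a reduced fraction $a'/B$ with $B\le Q$ and $\epsilon:=|u-a'/B|\le1/(BQ)$. Define
\[
\tau_B=\max\{(pB^2)^{-1/3},\,B^{-3/5}Q^{-7/5}\}\ge Q^{-2}\ge1/q .
\]
If $\epsilon\le\tau_B$, keep this fraction.

Otherwise put $Q'=1/(B\epsilon)\ge Q$. Apply Dirichlet's theorem again to obtain $D\le2Q'$ with $|u-a/D|\le1/(2Q'D)$. The equality $a/D=a'/B$ would give $D\ge B$ and then $\epsilon\le\epsilon/2$, which is impossible. Hence $1/(BD)\le\epsilon+1/(2Q'D)$, which implies $D\ge Q'/2$. So in this case $|u-a/D|\le Q^{-2}$ and $D\le2/(B\epsilon)$.

For each $B$ there are $O(B)$ possible numerators $a'$. Fix one. Since $\tau_B\ge1/q$, there are $O(q\tau_B)$ classes with $\epsilon\le\tau_B$, and $\frac1q\sum_{u:\,\epsilon>\tau_B}\epsilon^{-s}\lesssim\tau_B^{1-s}$ for $s=3,4$. Therefore
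\begin{align*}
\|u-a/D\|_2^2&\lesssim Q^{-4}+\sum_{B\le Q}B\tau_B^3\lesssim Q^{-4}+\frac{\log p}p+Q^{-21/5}\sum_{B\le Q}B^{-4/5}\lesssim Q^{-4},\\
\|D\|_3^3&\lesssim Q^3+\sum_{B\le Q}(B\tau_B)^{-2}\le Q^3+Q^{14/5}\sum_{B\le Q}B^{-4/5}\lesssim Q^3,\\
\|D\|_4^4&\lesssim Q^4+\sum_{B\le Q}(B\tau_B)^{-3}\le Q^4+\sum_{B\le Q}\frac pB\lesssim p\log p .\qedhere
\end{align*}
\end{proof}

The denominators $D(u)$ vary widely. So do the class sizes they require, and this makes the limit of Group-PGD a strongly weighted projection when $m<n/2-1$. The next lemma enlarges the class sizes so that this projection is bounded in the unweighted norm.

\begin{lemma}\label{weight}
For every positive even function $h$ on $\cU$, there is an even function $\psi\gtrsim h$ on $\cU$ such that $\|\psi\|_s\lesssim\|h\|_s$ for $s=3,4$, and
\[
\|\Pi(\psi v)\|\ge\tfrac1{20}\|\psi v\|\qquad\text{for every $m<n/2$ and every $v$ in the range of $\Pi$.}
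\]
\end{lemma}

\begin{proof}
Extend $h$ to $\mathbb R/\Z$ as a step function, constant on the cells of length $1/q$ centred at the points of $\cU$. Let $\Phi$ be the analytic function in the unit disc whose boundary real part is $h^{8/3}$ and whose value at the origin is real. Its real part is positive, so the principal power $\Psi=\Phi^{3/8}$ is analytic. Since $\tan(3\pi/16)<0.67$, on the boundary we have
\[
|\operatorname{Im}\Psi|\le0.67\operatorname{Re}\Psi,\qquad\operatorname{Re}\Psi\gtrsim h .
\]
M. Riesz's theorem says that harmonic conjugation is bounded on $L^s$ for $1<s<\infty$ \citep{zyg}. Applied in $L^{9/8}$ and $L^{3/2}$, it shows that $\Psi$ lies in the Hardy space $H^4$ and that $\|\Psi\|_s\lesssim\|h\|_s$ for $s=3,4$.

Let $\psi+i\tilde\psi$ be the Fej\'er mean of $\Psi$ of degree $(q-1)/2$. It has only nonnegative frequencies, $\psi$ is even, and $|\tilde\psi|\le0.67\psi$. The Fej\'er kernel has mass $\gtrsim1$ on the central cell, so $\psi\gtrsim h$ on $\cU$. Every translate of the kernel has mean one on $\cU$, so Jensen's inequality gives the two norm bounds on $\cU$.

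Now view $\psi$ and $v$ as trigonometric polynomials in $\theta=2\pi t/p$, and write $\|\cdot\|_\circ$ for the norm on the whole circle. The degree of $\psi$ is at most $p(q-1)/2<n/2$. The product $(\psi+i\tilde\psi)v$ has no frequency below $-m$, and $(\psi-i\tilde\psi)v$ has none above $m$. Hence the Fourier coefficients of $\psi v$ and $\tilde\psi v$ have equal moduli for $|\ell|>m$. The part of $\psi v$ outside the band $|\ell|\le m$ thus has norm at most $0.67\|\psi v\|_\circ$. The part inside has norm at least $0.742\|\psi v\|_\circ$.

All frequencies of $\psi v$ lie in $(-n,n)$. Restriction to $G$ therefore merges at most two of them at a time, and it never merges two that lie inside the band. So $\|\Pi(\psi v)\|\ge0.072\|\psi v\|_\circ$ and $\|\psi v\|\le\sqrt2\|\psi v\|_\circ$. Finally, $0.072/\sqrt2>1/20$.
\end{proof}

Apply Lemma~\ref{weight} to $h=\max(Q,D)$, and multiply $\psi$ by an absolute constant so that $\psi\ge80h$. Let $c(u)$ be the least odd multiple of $D(u)$ that is at least $\psi(u)$. Then $\psi\le c\le\frac{41}{40}\psi$, and so
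\[
\|\Pi(cv)\|\ge\big(\tfrac1{20}-\tfrac1{40}\big)\|\psi v\|\ge\tfrac1{41}\|cv\| .
\]
Moreover $c\ge Q$, $\|c\|_3\lesssim Q$ and $\|c\|_4^4\lesssim p\log p$. In particular $\max c\le q^{1/4}\|c\|_4=o(p)$.

For each $u>0$, choose $c(u)$ distinct integers $j$ with sum $c(u)a(u)/D(u)$. To do so, take a suitable run of consecutive integers and add one to some of its largest members. Put the elements $u-j$ and their negatives in $G_\star$. For $u=0$, use the $c(0)$ integers closest to zero. The elements in class $u$ have modulus $O(c(u))=o(p)$, so they are distinct in $G$. The set $G_\star$ is symmetric.

The uniform distribution on $G_\star$ has $w=c/\|c\|_1\gtrsim1$, $M_1=u-a/D$ and $M_2\lesssim c^2$. It also has $\E g^2\lesssim\|c\|_3^3/\|c\|_1\lesssim Q^2$. Lemma~\ref{upper} now gives
\[
\cE\lesssim\frac1{pQ^2}+\frac{\sqrt{p\log p}}{p^2}+\frac Qp\Big(\frac qK\Big)^{1/2}\lesssim\frac1{pQ^2},
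\]
as required.\qed

\subsection{The proof of Theorem \ref{multi}}

\paragraph{Part (a).}
As $u$ increases through $(0,\frac12)$, the set $\{j\in\Z:|u+j|\le R\}$ changes at most once, at the distance from $R$ to $\Z$. So the positive classes split into at most $J+1$ runs, on each of which these sets are constant for all $J$ windows. On one run the weights $\omega_k$ are constant, and $\sum_k\omega_k\E_kg=(1-\omega_0)(u-\gamma)$ for a constant $\gamma$.

At most $(J+1)(q/(20J)+1)\le q/5$ positive classes lie within $1/(40J)$ of the $\gamma$ of their run. The other positive classes number at least $(q-1)/2-q/5$, and each has $\cB_u\gtrsim1/(pJ)$. The claim follows from \eqref{bias}.

\paragraph{Part (b).}
Put $Y=p^{\epsilon_J}$, $N=20J$ and $\tau_i=Y^{-N^i}$ for $0\le i\le J+1$, so that $\tau_{J+1}=1/p$. Call $u$ \emph{good} if $\cB_u\le Y/p^2$. By \eqref{bias}, it suffices to show that only $o(q)$ classes are good.

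Fix a good $u$. Let stage $j$ have $c_j$ elements in this class, with mean $u-a_j/c_j$ if $c_j>0$. The total weight of stage $j$ is $W_j=(1-s_j)\prod_{j'>j}s_{j'}$, where $s_j$ is the product of $1-\alpha_k$ over that stage. Note that $s_j$ depends on $u$ only through $c_j$.

One of the $J+1$ intervals $[\tau_{i+1},\tau_i)$ contains no $W_j$. Write $\tau=\tau_i$ for such an interval. Then every stage is either \emph{heavy}, with $W_j\ge\tau$, or \emph{light}, with $W_j<\tau^N$. Since $u$ is good, $W_j$ times the conditional mean of $g^2$ in stage $j$ is at most $Y\le1/\tau$. For a heavy stage this gives $|u-a_j/c_j|\le1/\tau$, $c_j\lesssim1/\tau$ and $|a_j|\lesssim\tau^{-2}$. So the list of heavy stages with their pairs $(a_j,c_j)$ has $O_J(\tau^{-3J})$ possible values.

By Cauchy--Schwarz, each light stage contributes at most $\tau^{(N-1)/2}$ to $|\sum_k\omega_k\E_kg|$. Replace $s_j$ by $1$ for all light stages. The new heavy weights $W_j'$ depend only on the list. The heavy weights and $\omega_0$ can only increase, so their total increase is at most $J\tau^N$. Since $1/p\le\tau^N$, we obtain
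\[
\Big|\sum_{j\text{ heavy}}W_j'\Big(u-\frac{a_j}{c_j}\Big)\Big|\le\frac Yp+J\tau^{(N-1)/2}+J\tau^{N-1}\le3J\tau^{9J}.
\]
Also $\sum_jW_j'\ge\frac12$ for large $p$. So $u$ lies in an interval of length $12J\tau^{9J}$ determined by the list. The fraction of good classes is therefore
\[
O_J\Big(\sum_{i=0}^J\tau_i^{-3J}\big(\tau_i^{9J}+1/q\big)\Big)=O_J\big(Y^{-6J}+p^{3/20}/q\big)=o(1).
\]

\paragraph{Part (c).}
Put $r=\lceil\log p\rceil$, $N=16r^2$, $J=6rN$ and $R=4rJ$, so that $R<p/2$ for large $p$. By making surplus steps zero, assume that $J\mid K$ and $K\le qp^2$. We use $J$ stages of equal length and the steps $\eta_k=\frac12e^{-\delta k}$, where $\delta=6r/K$.

\emph{The subsets.} Define a filter by
\[
h_0=1,\qquad h_i=\frac{2(-1)^i\,r!^2}{(r-i)!\,(r+i)!}\quad(1\le i\le r),\qquad\text{so that }|h_i|\le2 .
\]
For a real function $\kappa$, the sum $\sum_ih_i\kappa(s+i^2)$ is $(-1)^rr!^2$ times the divided difference of $\kappa$ at $s,s+1,s+4,\dots,s+r^2$. Hence
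\begin{equation}\label{dd}
\Big|\sum_{i=0}^rh_i\kappa(s+i^2)\Big|\le r!\sup_{[s,\infty)}|\kappa^{(r)}| .
\end{equation}
Fix $u\ge0$ and set $v_j=0$ for $j\notin\{1,\dots,J\}$. For $j=1,\dots,J$ in turn, choose $v_j\in(-\frac12,\frac12]$ so that
\[
\gamma_j:=\sum_{i=0}^rh_iv_{j-i^2}\in u+\Z .
\]
Define $\gamma_j$ by the same sum for $j>J$. Then $|\gamma_j|\le2r$ for all $j$, and all $\gamma_j$ vanish when $u=0$.

In stage $j$, let the class $u$ consist of the elements $\gamma_j+i$ with $i\in\Z$ and $|i|\le4r(J-j)$. Use their negatives for the class $-u$. These subsets are symmetric, and they are nested because $|\gamma_{j+1}-\gamma_j|\le4r$. Every stage has $w=1$ and $|g|\le R$, and $M_1(u)=\gamma_j$ in stage $j$.

\emph{The bias.} Put $\mu=1/(m+1)$ and
\[
\Omega(s)=\prod_{k\ge1}\Big(1-\frac\mu2e^{-s/N-\delta k}\Big),\qquad\kappa(s)=\Omega(s)-\Omega(s-1).
\]
Thus $\Omega(j)$ is the product of $1-\mu\eta_k$ over all $k$ after stage $j$, with the steps continued indefinitely. In particular $1-\Omega(J)\le\eta_K/\delta\le p^{-6}K\le p^{-2}$. Let $\bar d_j$ be the function $\bar d$ of stage $j$. The averaged recursion of Lemma~\ref{fluct}, started at $\bar z_0=0$, ends at
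\[
\bar z_K=\frac1{\Omega(J)}\sum_{j=1}^J\kappa(j)\,\Pi\bar d_j .
\]
Let $s\in\mathbb C$ lie within distance $N/2$ of $[0,\infty)$. Each factor of $\Omega(s)$ then has the form $1-\zeta$ with $|\zeta|\le1$ and $|\arg\zeta|\le\pi/3$, so $|\Omega(s)|\le1$. By Cauchy's estimate, on $[1,\infty)$ we have
\[
r!\,|\kappa^{(r)}|\le2\,r!^2(2/N)^r\le2\cdot8^{-r}\le2p^{-2}.
\]
Together with \eqref{dd}, this gives
\[
\Big|\sum_{j=1}^J\kappa(j)\gamma_j\Big|\le\Big|\sum_{j=1}^Jv_j\sum_{i=0}^rh_i\kappa(j+i^2)\Big|+2r\big(1-\Omega(J)\big)\lesssim\frac J{p^2}.
\]
By \eqref{taylor}, $\|\bar z_K\|\lesssim J/p^3+R^2/p^2\lesssim R^2/p^2$.

\emph{The fluctuation.} Each $\bar z_k$ is a convex combination of $0$ and the functions $\Pi\bar d_j$. So $\|\bar z_k\|\le2\pi R/p$, and Lemma~\ref{fluct} applies with $w_0=1$ and $\sigma\lesssim R/p$. We have $\mu\sum_k\eta_k\gtrsim K/(nr)$, so its first term is at most $p^{-4}$ when $K\ge Cn\log^2p$.

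If $k_*<K$, then $(e^\delta-1)/\eta_{k_*}>\mu/2$, so $\eta_{k_*}\le4\delta(m+1)$. If $k_*=K$, then $\eta_{k_*}\le p^{-6}\le\delta$. In both cases \eqref{beta} gives $\beta\eta_{k_*}\lesssim q\delta$. Altogether,
\[
\cE\lesssim\frac{R^2}{p^2}+\frac Rp\Big(\frac{qr}K\Big)^{1/2},
\]
and $R\lesssim\log^4p$ completes the proof.\qed

\section{A numerical illustration}

The arithmetic effect is already visible in a small case that can be checked by hand. Take one-degree rotations and a view every five degrees, so that $p=72$ and $q=5$. This is outside the range of the theorems, but the exact recursion \eqref{scalar} still holds. For a fixed distribution and a constant step, the limiting bias on our pair of test images is $\big(\frac1q\sum_u|\E[\zeta_g\mid g\equiv u]|^2\big)^{1/2}$.

The window $\{0,\pm1^\circ,\pm2^\circ\}$, which Tang and Xu use in their first experiment, has bias about $0.025$. Now take all rotations of at most $14^\circ$ except $\pm3^\circ$ and $\pm9^\circ$. Each residue class modulo $5^\circ$ then contains five rotations that sum to zero, for example $\{-14,-4,1,6,11\}$ and $\{-13,-8,2,7,12\}$. The bias falls to about $0.011$, although the rotations are up to seven times larger. The triangular distribution has bias about $0.0007$.

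\section{Conclusion}

In the noiseless parallel-beam model of Section 2, the best error of Group-PGD has order one in the view spacing for a window. It has order $3/2$, with an exact factor $\sqrt{\log p}$, for a general symmetric subset, and order two for general symmetric sampling. Shrinking nearly reaches order two if the subsets are chosen suitably, whereas halving a window does not. A fixed triangular distribution is already optimal up to a constant factor.

Some gaps remain. We do not claim that the logarithmic factors in Theorem~\ref{multi}(c) or the exponent $\epsilon_J$ in Theorem~\ref{multi}(b) are sharp. Our lower bounds use images at the resolution limit of the group, so they do not cover groups much finer than the image resolution. Noise, active constraints and schedules that adapt to the data are also outside our results.

\end{document}
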